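# MINIMAX THEOREMS UNDER BALANCED CONDITIONS ON TWO FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed conditions in the two-function minimax theorem of Cheng and Lin force the two functions to have the same lower value and the same upper value. We show that the minimax inequality survives under balanced conditions, in which both functions occur on both sides and which do not have this effect. A lexicographic version strictly generalizes the Cheng–Lin theorem under the same topological assumptions. An additive version, for bounded separately continuous functions on compact Hausdorff spaces, needs no order relation between the functions and gives pure $\epsilon$-Nash equilibria. For jointly continuous functions it gives an exact one.

*2020 Mathematics Subject Classification*: Primary 49K35; Secondary 91A10.
*Key words and phrases*: Minimax inequality, two functions, mixed conditions, pure equilibrium.

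Let $f$ and $g$ be real functions on the product of two nonempty sets $X$ and $Y$. We are concerned with the inequality

$$\inf_{y\in Y}\sup_{x\in X} f(x,y)\le \sup_{x\in X}\inf_{y\in Y} g(x,y). \tag{$*$}$$

The usual setting for it is the following:

(H) $X$ is a compact topological space, $f\le g$, and $f(\cdot,y)$, $g(\cdot,y)$ are upper semicontinuous (usc) for every $y\in Y$.

We write $X_f^r(y)=\{x\in X: f(x,y)\ge r\}$ and $X_f^r(A)=\bigcap_{y\in A}X_f^r(y)$, with $X_f^r(\emptyset)=X$, and similarly for $g$. For $\epsilon\ge0$, a point $(x^*,y^*)$ is an *$\epsilon$-equilibrium* if

$$f(x,y^*)\le f(x^*,y^*)+\epsilon\quad\text{and}\quad g(x^*,y)\ge g(x^*,y^*)-\epsilon$$

for all $x$ and $y$. When $\epsilon=0$ we call it an *equilibrium*. It is then a pure Nash equilibrium of the game with payoffs $f$ and $-g$. If $f\le g$ and there is an $\epsilon$-equilibrium for every $\epsilon>0$, then $(*)$ holds.

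Simons extended the minimax theorems of Fan [4] and König [8] to two functions by placing one condition on each function.

**Theorem A** [11]. *Assume* (H). *Suppose that*

(A1) *for any $x_1,x_2\in X$, some $x_0\in X$ satisfies $2g(x_0,\cdot)\ge g(x_1,\cdot)+g(x_2,\cdot)$;*

(A2) *for any $y_1,y_2\in Y$, some $y_0\in Y$ satisfies $2f(\cdot,y_0)\le f(\cdot,y_1)+f(\cdot,y_2)$.*

*Then $(*)$ holds.*

Weaker conditions of this kind are studied in [2, 14]. Conditions which mix the values of $f$ and $g$ were used by Lin and Quan [9]; see also [5, 15]. The next theorem, due to Cheng and Lin, contains the result of [9] and Simons's upward-downward theorem [12].

**Theorem B** [3]. *Assume* (H). *Suppose that*

(B1) *for any $x_1,x_2\in X$ and any finite $A\subset Y$, some $x_0\in X$ satisfies*
$$f(x_0,y)\ge\min\{f(x_1,y),g(x_2,y)\}\qquad(y\in A),$$
*with strict inequality wherever $f(x_1,y)\ne g(x_2,y)$;*

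(B2) *for each $\epsilon>0$ there is $\delta>0$ such that, for any $y_1,y_2\in Y$, some $y_0\in Y$ satisfies*
$$g(x,y_0)\le\max\{f(x,y_1),g(x,y_2)\}\qquad(x\in X),$$
*the two sides differing by at least $\delta$ wherever $|f(x,y_1)-g(x,y_2)|\ge\epsilon$.*

*Then $(*)$ holds.*

Cheng and Lin noticed that (B1) implies $\inf_y\sup_x f=\inf_y\sup_x g$. More is true. By Proposition 1 below, (B1) makes every function $g(x,\cdot)$ lie below some function $f(x',\cdot)$, so that also $\sup_x\inf_y f=\sup_x\inf_y g$. Hence Theorem B applies only when $f$ and $g$ both satisfy the minimax equality, with the same value. The cause is that (B1) asks the smaller function alone to match a mixture of the two.

What happens if the *pair* $(f(x_0,y),g(x_0,y))$ is only asked to match the pair $(f(x_1,y),g(x_2,y))$? We call such a condition *balanced*. Unlike (B1), it imposes nothing when $x_1=x_2$. We answer the question for two ways of comparing pairs. The first compares the smaller entries, and uses the larger entries to break ties.

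**Theorem 1.** *Assume* (H). *Suppose that*

(i) *for any $x_1,x_2\in X$ and any finite $A\subset Y$, some $x_0\in X$ satisfies*
$$f(x_0,y)\ge\min\{f(x_1,y),g(x_2,y)\}\qquad(y\in A)$$
*and, wherever equality holds,*
$$g(x_0,y)\ge\max\{f(x_1,y),g(x_2,y)\};$$

(ii) *for each $\epsilon>0$ there is $\delta>0$ such that, for any $y_1,y_2\in Y$, some $y_0\in Y$ satisfies*
$$g(x,y_0)\le\max\{f(x,y_1),g(x,y_2)\}\qquad(x\in X)$$
*and, wherever the two sides differ by less than $\delta$,*
$$f(x,y_0)\le\min\{f(x,y_1),g(x,y_2)\}+\epsilon.$$

*Then $(*)$ holds.*

**Corollary.** *If, in addition to the hypotheses of Theorem 1, $Y$ is a compact space and $f(x,\cdot)$, $g(x,\cdot)$ are lower semicontinuous for every $x$, then there is an equilibrium.*

The second way compares weighted sums. Here we assume compactness of both spaces, but $f\le g$ is not needed.

**Theorem 2.** *Let $X$ and $Y$ be compact Hausdorff spaces, and let $f$ and $g$ be bounded and separately continuous. Suppose that there are $s,t\in(0,1)$ such that*

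(iii) *for any $x_1,x_2\in X$, some $x_0\in X$ satisfies*
$$sf(x_0,y)+(1-s)g(x_0,y)\ge sf(x_1,y)+(1-s)g(x_2,y)\qquad(y\in Y);$$

(iv) *for any $y_1,y_2\in Y$, some $y_0\in Y$ satisfies*
$$tf(x,y_0)+(1-t)g(x,y_0)\le tf(x,y_1)+(1-t)g(x,y_2)\qquad(x\in X).$$

*Then there is an $\epsilon$-equilibrium for every $\epsilon>0$. In particular, $(*)$ holds if $f\le g$. If $f$ and $g$ are jointly continuous, there is an equilibrium.*

Theorem 1 contains Theorem B. Both new theorems apply to pairs in which neither function satisfies the minimax equality; see Remarks 1) and 2).

We begin with two propositions needed for Theorem 1.

**Proposition 1.** *Assume* (H) *and* (i). *For any $x_1,x_2\in X$ there is $\bar x\in X$ such that, for all $y\in Y$,*
$$f(\bar x,y)\ge\min\{f(x_1,y),g(x_2,y)\}\quad\text{and}\quad g(\bar x,y)\ge g(x_2,y).$$
*If* (B1) *holds, then $\bar x$ can be chosen with $f(\bar x,\cdot)\ge g(x_2,\cdot)$.*

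*Proof.* Each of the required inequalities defines a closed subset of $X$. So it is enough to satisfy them for $y$ in a finite set $A$. The set
$$Z=\{x\in X: f(x,y)\ge\min\{f(x_1,y),g(x_2,y)\}\text{ for all }y\in A\}$$
is closed and contains $x_1$. Let $z$ maximize the usc function $\sum_{y\in A}\min\{f(\cdot,y),g(x_2,y)\}$ on $Z$, and let $\bar x$ be given by (i) for $z$, $x_2$ and $A$. Then $\bar x\in Z$, and no term of the sum is smaller at $\bar x$ than at $z$. Hence
$$\min\{f(\bar x,y),g(x_2,y)\}=\min\{f(z,y),g(x_2,y)\}\qquad(y\in A).$$

If $f(z,y)\ge g(x_2,y)$, then $g(\bar x,y)\ge f(\bar x,y)\ge g(x_2,y)$. If $f(z,y)<g(x_2,y)$, then $f(\bar x,y)=f(z,y)$, and the second part of (i) gives $g(\bar x,y)\ge g(x_2,y)$. When $\bar x$ is chosen by (B1), the latter case cannot occur. ■

The next proposition is a substitute for connectedness. The extremal choice of $p$ and $q$ in its proof follows [3]. The function $\theta$ is needed because a point given by (i) for two points of $X_g^r(A)$ need not lie in $X_g^r(A)$.

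**Proposition 2.** *Assume* (H) *and* (i). *Let $r\in\mathbb R$, $y_1,y_2\in Y$, and let $A\subset Y$ be finite. Suppose that*
$$X_g^r(A)\subset X_f^r(y_1)\cup X_g^r(y_2),\qquad X_g^r(A)\cap X_g^r(y_1)\cap X_g^r(y_2)=\emptyset.$$
*Then $X_g^r(A)\subset X_g^r(y_1)$ or $X_g^r(A)\subset X_g^r(y_2)$.*

*Proof.* The closed sets $P=X_g^r(A)\cap X_g^r(y_1)$ and $Q=X_g^r(A)\cap X_g^r(y_2)$ are disjoint, their union is $X_g^r(A)$, and $P\subset X_f^r(y_1)$. Suppose that both are nonempty. Put
$$\theta(x)=\sum_{y\in A}\min\{f(x,y),r\},\qquad P_0=\{x\in P:\theta(x)=\max_X\theta\}.$$
Proposition 1, applied to a maximizer $x_1$ of $\theta$ and a point $x_2\in P$, shows that the closed set $P_0$ is nonempty. Let $p$ maximize $f(\cdot,y_2)$ on $P_0$, and let $q$ maximize $g(\cdot,y_1)$ on $Q$. Let $x_0$ be given by (i) for $p$, $q$ and $A\cup\{y_1,y_2\}$.

For $y\in A$ we have $g(q,y)\ge r$, and so $\min\{f(x_0,y),r\}\ge\min\{f(p,y),r\}$. Since $p$ maximizes $\theta$ on $X$, all these inequalities are equalities. If $f(p,y)\ge r$, then $g(x_0,y)\ge f(x_0,y)\ge r$. Otherwise $f(x_0,y)=f(p,y)<g(q,y)$, and (i) gives $g(x_0,y)\ge g(q,y)\ge r$. Thus $x_0\in P\cup Q$, and $x_0$ maximizes $\theta$.

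Since $g(q,y_1)<r\le f(p,y_1)$, condition (i) gives either $f(x_0,y_1)>g(q,y_1)$ or $g(x_0,y_1)\ge r$. In both cases $g(x_0,y_1)>g(q,y_1)$. Hence $x_0\notin Q$, and so $x_0\in P_0$.

Finally, $f(p,y_2)<r\le g(q,y_2)$. Therefore $f(x_0,y_2)\ge f(p,y_2)$, and equality holds by the choice of $p$. Now (i) gives $g(x_0,y_2)\ge r$. So $x_0\in Q$, a contradiction. ■

*Proof of Theorem 1.* We use a form of the descent argument of [13] and [3]. Let $\rho=\inf_y\sup_x f(x,y)$. If $(*)$ fails, then by compactness $X_g^r(E)=\emptyset$ for some $r<\rho$ and some finite $E\subset Y$. Among all such pairs $(r,E)$, choose one with $E$ of least cardinality. Then $E$ has at least two points. Remove two of them, call the remaining set $S$, and put
$$Z=X_g^r(S),\qquad \psi(y)=\max_{x\in Z}g(x,y).$$
Fix $\epsilon>0$ with $r+\epsilon<\rho$, and take $\delta$ from (ii). By the minimality of $E$, the set $X_g^{r+\epsilon}(S\cup\{y\})$ is nonempty for every $y$. Hence
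$$\psi(y)\ge r+\epsilon\qquad(y\in Y). \tag{1}$$

Call a pair $y_1,y_2$ *separated* if $Z\cap X_g^r(y_1)\cap X_g^r(y_2)=\emptyset$. The two removed points form such a pair. By (1), we may choose a separated pair for which $\psi(y_1)+\psi(y_2)$ exceeds its infimum over all separated pairs by less than $\delta$. Let $y_0$ be given by (ii). Then $X_g^r(y_0)\subset X_f^r(y_1)\cup X_g^r(y_2)$. Proposition 2, with $A=S\cup\{y_0\}$, gives $i\in\{1,2\}$ such that
$$Z\cap X_g^r(y_0)\subset X_g^r(y_i).$$
Let $j$ be the other index. Then the pair $y_0,y_j$ is separated.

Apply Proposition 1 to a maximizer $x_1$ of $f(\cdot,y_0)$ on $X$ and a maximizer $x_2$ of $g(\cdot,y_0)$ on $Z$. We obtain $\bar x\in Z$ with
$$g(\bar x,y_0)=\psi(y_0),\qquad f(\bar x,y_0)\ge\min\{\rho,\psi(y_0)\}\ge r+\epsilon.$$
As $y_0,y_j$ is separated, $f(\bar x,y_j)\le g(\bar x,y_j)<r$. So the last inequality in (ii) fails at $\bar x$, and therefore
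$$\psi(y_0)=g(\bar x,y_0)\le\max\{f(\bar x,y_1),g(\bar x,y_2)\}-\delta\le\psi(y_i)-\delta.$$
Thus $\psi(y_0)+\psi(y_j)\le\psi(y_1)+\psi(y_2)-\delta$, contrary to the choice of $y_1,y_2$. ■

*Proof of Corollary.* We first show that for any $y_1,y_2\in Y$ there is $\bar y\in Y$ with
$$f(\cdot,\bar y)\le f(\cdot,y_1),\qquad g(\cdot,\bar y)\le\max\{f(\cdot,y_1),g(\cdot,y_2)\}. \tag{2}$$
Fix $\epsilon>0$ and take $\delta$ from (ii). Let $w_0=y_2$, and let $w_{n+1}$ be given by (ii) for $y_1,w_n$. For each $x$, the sequence $m_n=\max\{f(x,y_1),g(x,w_n)\}$ is nonincreasing and bounded below. So for all large $n$, either $g(x,w_{n+1})\le f(x,y_1)$, or $g(x,w_{n+1})=m_{n+1}>m_n-\delta$. In both cases $f(x,w_{n+1})\le f(x,y_1)+\epsilon$. Also $g(x,w_{n+1})\le m_0$. Thus (2) can be satisfied within $\epsilon$ on any finite subset of $X$. Compactness and lower semicontinuity now give (2).

Both outer extrema in $(*)$ are attained. So Theorem 1 gives $x',y'$ with
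$$\max_X f(\cdot,y')\le\min_Y g(x',\cdot).$$
By compactness, semicontinuity and Zorn's lemma, we may suppose that $g(x',\cdot)$ is maximal among the functions $g(x,\cdot)$ in the pointwise order, and that $f(\cdot,y')$ is minimal among the functions $f(\cdot,y)$.

Apply Proposition 1 to a maximizer of $f(\cdot,y')$ and to $x'$. It gives a maximizer $x^*$ of $f(\cdot,y')$ with $g(x^*,\cdot)=g(x',\cdot)$. In the same way, (2) gives a minimizer $y^*$ of $g(x',\cdot)$ with $f(\cdot,y^*)=f(\cdot,y')$. Then $(x^*,y^*)$ is an equilibrium. ■

Theorem 2 needs a different argument, because the conclusion of Proposition 1 can fail under (iii) and (iv); see Remark 3). We shall start from a saddle point in mixed strategies of
$$h=sf+(1-s)g,$$
and construct pure strategies from it by means of Propositions 3–5 and a lemma.

In Propositions 3–5 we assume the hypotheses of Theorem 2, and also that $X$ and $Y$ are metrizable. A *measure* is a finite nonnegative Borel measure. It is *full* if its support is the whole space. We write $f(\mu,y)=\int f(x,y)\,d\mu(x)$, and define $f(x,\nu)$ and $f(\mu,\nu)$ similarly. Separately continuous functions on $X\times Y$ are Borel, so Fubini's theorem applies. The functions $f(\mu,\cdot)$ and $f(\cdot,\nu)$ are continuous by dominated convergence. The same holds for $g$ and $h$. Put
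$$B(\nu)=\{x\in X: x\text{ maximizes both }f(\cdot,\nu)\text{ and }g(\cdot,\nu)\},$$
$$C(\mu)=\{y\in Y: y\text{ minimizes both }f(\mu,\cdot)\text{ and }g(\mu,\cdot)\}.$$

**Proposition 3.** (a) *For all measures $\mu,\nu$, the sets $B(\nu)$ and $C(\mu)$ are nonempty and compact. They are, respectively, the set of maximizers of $h(\cdot,\nu)$ and the set of minimizers of $h(\mu,\cdot)$.*

(b) *Let $\nu$ be full, let $x_1$ maximize $f(\cdot,\nu)$ and let $x_2$ maximize $g(\cdot,\nu)$. Then any $x_0$ given by* (iii) *lies in $B(\nu)$, and equality holds in* (iii) *for all $y$. The corresponding statement holds for* (iv).

*Proof.* For any measure $\nu$, and $x_1,x_2$ as in (b), integration of (iii) gives
$$sf(x_0,\nu)+(1-s)g(x_0,\nu)\ge s\max_X f(\cdot,\nu)+(1-s)\max_X g(\cdot,\nu).$$
Hence $x_0\in B(\nu)$ and equality holds. The difference of the two sides of (iii) is then a nonnegative continuous function with $\nu$-integral zero. If $\nu$ is full, it vanishes. The argument for (iv) is the same. Finally, when two functions have a common maximizer, the maximizers of any combination of them with positive coefficients are exactly their common maximizers, and likewise for minimizers. This gives (a). ■

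Let
$$X_0=\bigcup_{\nu\text{ full}}B(\nu),\qquad Y_0=\bigcup_{\mu\text{ full}}C(\mu).$$
For functions $u,v$ on $Y$, write $u\sim v$ if $u-v$ is constant on $Y_0$. For functions on $X$, the same symbol refers to $X_0$. The next proposition shows that, up to this equivalence, $h(\mu,\cdot)$ determines $f(\mu,\cdot)$.

**Proposition 4.** *If $\mu_1,\mu_2$ are measures on $X$ and $h(\mu_1,\cdot)\sim h(\mu_2,\cdot)$, then $f(\mu_1,\cdot)\sim f(\mu_2,\cdot)$.*

*Proof.* Put $\varphi=f(\mu_1,\cdot)-f(\mu_2,\cdot)$ and $\Phi(\pi)=\min_Y f(\pi,\cdot)$. For a full measure $\pi$, the set $C(\pi+\mu_i)$ lies in $Y_0$, so it is the set of minimizers of $h(\pi+\mu_i,\cdot)$ on $Y_0$. Hence $C(\pi+\mu_1)=C(\pi+\mu_2)$, and
$$\Phi(\pi+\mu_1)-\Phi(\pi+\mu_2)=\varphi(y)\qquad(y\in C(\pi+\mu_1)). \tag{3}$$

Let $\pi'$ be another full measure, and put $\pi_\tau=(1-\tau)\pi+\tau\pi'$ for $0\le\tau\le1$. The two functions $\tau\mapsto\Phi(\pi_\tau+\mu_i)$ are concave and Lipschitz. At each $\tau$ they have the common supergradient $f(\pi',y)-f(\pi,y)$, where $y\in C(\pi_\tau+\mu_1)$. So their derivatives agree almost everywhere, and their difference is constant. Thus the left side of (3) has the same value $c$ for all full $\pi$.

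Fix a full $\pi$, and choose $y_n\in C(n\pi+\mu_1)$. Then $\varphi(y_n)=c$, and $y_n$ minimizes $h(\pi,\cdot)+n^{-1}h(\mu_1,\cdot)$. Any cluster point $\bar y$ of this sequence satisfies $\bar y\in C(\pi)$ and $\varphi(\bar y)=c$.

It remains to show that the oscillation $\omega$ of $\varphi$ on $C(\pi)$ is zero. By hypothesis,
$$g(\mu_1,\cdot)-g(\mu_2,\cdot)\sim-\frac{s}{1-s}\,\varphi.$$
For any $y_1,y_2\in C(\pi)$, Proposition 3 gives $y_0\in C(\pi)$ for which (iv) is an identity. Integrating it against $\mu_1-\mu_2$, we get
$$(t-\kappa)\varphi(y_0)=t\varphi(y_1)-\kappa\varphi(y_2),\qquad\text{where }\kappa=\frac{s(1-t)}{1-s}>0.$$
As $y_1,y_2$ range over $C(\pi)$, the right side has oscillation $(t+\kappa)\omega$, and the left side has oscillation at most $|t-\kappa|\omega$. Hence $\omega=0$, and $\varphi=c$ on $Y_0$. ■

We shall use Hausdorff's moment theorem [16, Chapter III] in the following form. If $\Lambda$ is a linear functional on the real polynomials in $\lambda$ and
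$$\sup_n\sum_{k=0}^n\binom nk\bigl|\Lambda(\lambda^k(1-\lambda)^{n-k})\bigr|<\infty,$$
then $\Lambda$ is given by integration against a finite signed Borel measure on $[0,1]$.

**Lemma.** *Let $J$ be a set, and let $K$ be a nonempty compact convex subset of $\mathbb R^J$ with the product topology. Let $\alpha,\beta:K\to\mathbb R^J$ be continuous affine maps such that $\alpha(z)+\beta(z)=z$ on $K$ and $\alpha(K)+\beta(K)\subset K$.*

(a) *Let $D$ be a closed set with closed convex hull $K$ and with $\alpha(D)+\beta(D)\subset D$. Then for every $z\in K$ there is $\tilde z\in K$ with $\alpha(\tilde z)=\alpha(z)$ and $\beta(\tilde z)\in\beta(D)$.*

(b) *If $v\in\mathbb R^J$ and a sequence $(z_n)_{n\ge0}$ in $K$ satisfies $z_{n+1}=\alpha(z_n)+v$, then $\beta(z_n)\to v$.*

*Proof.* Write $z\circ z'=\alpha(z)+\beta(z')$. Let $W$ be the linear span of $K-K$, and let $T$ be the linear map on $W$ with $T(z-z')=\alpha(z)-\alpha(z')$. Then
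$$z\circ z'=z'+T(z-z'),\qquad \beta(z)-\beta(z')=(1-T)(z-z').$$
The first identity shows that $T$ maps $W$ into $W$.

Call a polynomial *admissible of order $n$* if it has the form
$$p(\lambda)=\sum_{k=0}^n c_k\lambda^k(1-\lambda)^{n-k},\qquad c_k\in\mathbb Z,\quad 0\le c_k\le\binom nk.$$
Those of order $0$ are $0$ and $1$. By Pascal's rule, one of order $n\ge1$ can be written as $\lambda q_1+(1-\lambda)q_2$ with $q_1,q_2$ admissible of order $n-1$. By induction, if $L\subset K$ is closed under $\circ$, then
$$z'+p(T)(z-z')\in L\qquad(z,z'\in L,\ p\text{ admissible}). \tag{4}$$

Fix $z,z'\in K$ and a coordinate functional $\ell$, and put $\Lambda(p)=\ell(p(T)(z-z'))$. Apply (4) with $L=K$ twice. First take $c_k=\binom nk$ where $\Lambda(\lambda^k(1-\lambda)^{n-k})$ is positive, and $c_k=0$ elsewhere. Then do the same for the negative terms. Subtraction gives
$$\sum_{k=0}^n\binom nk\bigl|\Lambda(\lambda^k(1-\lambda)^{n-k})\bigr|\le\max_K\ell-\min_K\ell.$$
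By Hausdorff's theorem there is a finite signed measure $m$, depending on $z,z',\ell$, such that
$$\ell(p(T)(z-z'))=\int_{[0,1]}p\,dm \tag{5}$$
for every polynomial $p$. In particular:

(6) If polynomials $p_n$ are uniformly bounded on $[0,1]$ and tend to $0$ pointwise there, then $p_n(T)(z-z')\to0$ for all $z,z'\in K$.

(a) The set $L=\beta^{-1}(\beta(D))$ is compact and contains $D$. It is closed under $\circ$. Indeed, if $z_i\in L$, $d_i\in D$ and $(1-T)(z_i-d_i)=0$ for $i=1,2$, then $1-T$ also annihilates
$$z_1\circ z_2-d_1\circ d_2=T(z_1-d_1)+(1-T)(z_2-d_2).$$
We claim that the compact set $\alpha(L)$ is midpoint convex. It is then convex and contains $\alpha(D)$. So it contains $\alpha(K)$, which is (a).

For $n\ge1$, let $p_n$ be the admissible polynomial of order $n$ with $c_k=\lfloor\frac12\binom nk\rfloor$. Then $p_n(1)=0$, the polynomial $p_n+\lambda^n$ is admissible, and
$$0\le\tfrac12-p_n(\lambda)\le\tfrac{n+1}2\max\{\lambda,1-\lambda\}^n\to0\qquad(0<\lambda<1).$$
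Let $z,z'\in L$ and $e=z-z'$. By (4), the points $u_n=z'+p_n(T)e$ and $w_n=u_n+T^ne$ lie in $L$. Apply (6) to the polynomials $(1-\lambda)\lambda^n$ and $\lambda(p_n+\frac12\lambda^n-\frac12)$. We get
$$\beta(w_n)-\beta(u_n)\to0,\qquad \alpha\Bigl(\frac{u_n+w_n}2\Bigr)\to\frac{\alpha(z)+\alpha(z')}2.$$
Let $(u,w)\in L\times L$ be a cluster point of $(u_n,w_n)$. Then $\beta(u)=\beta(w)\in\beta(D)$, so $(u+w)/2\in L$. The image of this point under $\alpha$ is $(\alpha(z)+\alpha(z'))/2$. This proves the claim.

(b) We have $z_{n+1}-z_n=T^n(z_1-z_0)$. By (5), each coordinate of this difference converges. Its limit is zero, because each coordinate of $z_n$ is bounded. Hence $\beta(z_n)-v=z_n-z_{n+1}\to0$. ■

**Proposition 5.** *Let $\nu$ be a full measure on $Y$.*

(a) *For every probability measure $\mu$ on $B(\nu)$, there are a point $x'\in B(\nu)$ and a probability measure $\mu'$ on $B(\nu)$ such that*
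$$f(\mu',\cdot)\sim f(\mu,\cdot),\qquad g(\mu',\cdot)\sim g(x',\cdot).$$

(b) *If $x'\in X$ maximizes $g(\cdot,\nu)$, there is $x^*\in B(\nu)$ with $g(x^*,\cdot)\sim g(x',\cdot)$.*

*Proof.* Fix $b\in Y_0$. For a function $u$ on $Y$ put $[u]=(u(y)-u(b))_{y\in Y_0}\in\mathbb R^{Y_0}$. Thus $[u]=[v]$ means $u\sim v$. Let $\mathcal P$ be the weak* compact set of probability measures on $B(\nu)$, and put
$$K=\{[h(\mu,\cdot)]:\mu\in\mathcal P\},\qquad D=\{[h(x,\cdot)]:x\in B(\nu)\}.$$
Both sets are compact, and $K$ is the closed convex hull of $D$. By Proposition 4, the formulas
$$\alpha([h(\mu,\cdot)])=s[f(\mu,\cdot)],\qquad\beta([h(\mu,\cdot)])=(1-s)[g(\mu,\cdot)]$$
define affine maps on $K$ whose sum is the identity. They are continuous, because the continuous surjection $\mathcal P\to K$ is a quotient map. Proposition 3(b) gives $\alpha(D)+\beta(D)\subset D$. Passing to closed convex hulls gives $\alpha(K)+\beta(K)\subset K$. Now (a) follows from part (a) of Lemma.

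For (b), take any $x_0\in B(\nu)$, and let $x_{n+1}$ be given by (iii) for $x_n,x'$. By Proposition 3(b), all $x_n$ lie in $B(\nu)$, and the points $z_n=[h(x_n,\cdot)]$ satisfy
$$z_{n+1}=\alpha(z_n)+(1-s)[g(x',\cdot)].$$
By part (b) of Lemma, $[g(x_n,\cdot)]\to[g(x',\cdot)]$. Let $x^*$ be a cluster point of $(x_n)$. ■

*Proof of Theorem 2.* Suppose first that $X$ and $Y$ are metrizable. The hypotheses are unchanged if we exchange $X$ and $Y$ and replace $(f,g,s,t)$ by $(-g,-f,1-t,1-s)$. We call the resulting form of Proposition 5 its *dual*.

Let $\epsilon>0$. Choose full measures $\mu_0$ on $X$ and $\nu_0$ on $Y$, of mass so small that
$$|f(\cdot,\nu_0)|\le\epsilon/2,\qquad |g(\mu_0,\cdot)|\le\epsilon/2. \tag{7}$$
A function on a product of compact convex sets which is continuous and affine in each variable separately has a saddle point [4]. Let $(\mu,\nu)$ be a saddle point of $h(\mu+\mu_0,\nu+\nu_0)$ over pairs of probability measures. By Proposition 3(a), $\mu$ is concentrated on $B(\nu+\nu_0)$ and $\nu$ on $C(\mu+\mu_0)$.

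Proposition 5(a) and its dual give points $x'\in B(\nu+\nu_0)$, $y'\in C(\mu+\mu_0)$ and probability measures $\mu',\nu'$ such that
$$f(\mu',\cdot)\sim f(\mu,\cdot),\qquad g(\cdot,\nu')\sim g(\cdot,\nu), \tag{8}$$
$$g(\mu',\cdot)\sim g(x',\cdot),\qquad f(\cdot,\nu')\sim f(\cdot,y'). \tag{9}$$

For a full measure $\sigma$ on $Y$, the functions $f(\cdot,\sigma)$ and $g(\cdot,\sigma)$ attain their maxima in $X_0$. So a point of $X_0$ which maximizes one of them on $X_0$ maximizes it on $X$. The same holds for minima and $Y_0$. In view of this, (8) shows that $x'$ maximizes $g(\cdot,\nu'+\nu_0)$ and that $y'$ minimizes $f(\mu'+\mu_0,\cdot)$.

Proposition 5(b), its dual and (9) now give $x^*\in B(\nu'+\nu_0)$ and $y^*\in C(\mu'+\mu_0)$ with
$$g(x^*,\cdot)\sim g(\mu',\cdot),\qquad f(\cdot,y^*)\sim f(\cdot,\nu').$$
By the same observation, $x^*$ maximizes $f(\cdot,y^*)+f(\cdot,\nu_0)$ on $X$, and $y^*$ minimizes $g(x^*,\cdot)+g(\mu_0,\cdot)$ on $Y$. By (7), $(x^*,y^*)$ is an $\epsilon$-equilibrium.

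Now let $X$ and $Y$ be arbitrary compact Hausdorff spaces. By adjoining points in countably many stages, we obtain nonempty countable sets $X_1\subset X$ and $Y_1\subset Y$ with these properties:

- For $x_1,x_2\in X_1$, the point $x_0$ in (iii) can be taken in $X_1$. The same holds for $Y_1$ and (iv).
- Every rational convex combination of the functions $f(\cdot,y)$, $y\in Y_1$, attains its maximum in $X_1$.
- Every rational convex combination of the functions $g(x,\cdot)$, $x\in X_1$, attains its minimum in $Y_1$.

Let $X'$ and $Y'$ be the closures of $X_1$ and $Y_1$. By compactness and separate continuity, (iii) and (iv) hold on $X'\times Y'$. Identify two points of $X'$ if $f(\cdot,y)$ and $g(\cdot,y)$ do not distinguish them for any $y\in Y_1$, and hence for any $y\in Y'$. Do likewise in $Y'$. The quotients are compact and embed in $\mathbb R^{\mathbb N}$, and $f,g$ induce separately continuous functions on their product. So the first case gives an $\epsilon$-equilibrium $(x^*,y^*)$ relative to $X'\times Y'$.

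By Grothendieck's theorem [6], the weak and pointwise topologies agree on any uniformly bounded, pointwise compact set of continuous functions on $X$. This applies to $\{f(\cdot,y):y\in Y\}$. Thus $f(\cdot,y^*)$ lies in the weak closure of $\{f(\cdot,y):y\in Y_1\}$. By Mazur's theorem, it is a uniform limit of rational convex combinations of these functions. Hence $\max_{X'}f(\cdot,y^*)=\max_Xf(\cdot,y^*)$. Similarly $\min_{Y'}g(x^*,\cdot)=\min_Yg(x^*,\cdot)$. So $(x^*,y^*)$ is an $\epsilon$-equilibrium on $X\times Y$.

Finally, if $f$ and $g$ are jointly continuous, any cluster point of a sequence of $\frac1n$-equilibria is an equilibrium. ■

**Remarks.** 1) Assume $f\le g$. In (B1), equality can hold only where $f(x_1,y)=g(x_2,y)$, and there the second part of (i) is automatic. In (B2), the two sides can differ by less than $\delta$ only where $|f(x,y_1)-g(x,y_2)|<\epsilon$, and there the second part of (ii) is automatic. Hence Theorem 1 contains Theorem B.

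2) The inclusion is strict, even for finite sets. Let
$$X=\{(1,1),(1,2),(2,1),(2,2),(3,1),(4,2)\},$$
$$Y=\{(1,1),(1,2),(2,1),(2,2),(3,3),(4,4)\}.$$
For $x=(i,k)$ and $y=(j,l)$, put $f(x,y)=a_{ij}$ and $g(x,y)=b_{kl}$, where
$$(a_{ij})=\begin{pmatrix}2&1&4&4\\1&2&4&4\\0&0&5&3\\0&0&3&5\end{pmatrix},\qquad (b_{kl})=\begin{pmatrix}3&2&5&4\\2&3&4&5\end{pmatrix}.$$
Then $f\le g$. Let $i$ be the first coordinate of $x_1$ and $k$ the second coordinate of $x_2$. Take $x_0=(i,k)$ if this point is in $X$, and $x_0=(1,3-k)$ otherwise. Let $j$ be the first coordinate of $y_1$ and $l$ the second coordinate of $y_2$, and take $y_0=(\min\{j,2\},\min\{l,2\})$. These choices verify all of (i)–(iv), with $s=t=\frac12$. Here
$$\sup_x\inf_y f=1,\qquad \inf_y\sup_x f=2=\sup_x\inf_y g,\qquad \inf_y\sup_x g=3.$$
So $(*)$ holds with equality, although neither function satisfies the minimax equality. The values of $f$ and $g$ in mixed strategies are $\frac32$ and $\frac52$. Hence $f$ is not infsup-convex and $g$ is not supinf-concave, these being the weakened forms of (A2) and (A1) used in [2].

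Nor can Theorem A or B be applied to functions $f',g'$ with $f\le f'\le g'\le g$. Suppose that such a pair satisfies (B1), and put $u=(3,3)$, $v=(4,4)$. Among the points with $f'(x,u)=5$, let $x_1$ maximize $f'(\cdot,v)$. Then $f'(x_1,v)\le4$. Among the points with $g'(x,v)>f'(x_1,v)$, which include $(4,2)$, let $x_2$ maximize $g'(\cdot,u)$. The point given by (B1) for $x_1,x_2$ and $\{u,v\}$ contradicts the choice of $x_1$ if $g'(x_2,u)=5$, and that of $x_2$ otherwise. Condition (A1) for $g'$ is excluded as well, since it implies (B1) for the pair $g',g'$.

3) On $[-1,1]\times[-1,1]$, the functions $f(x,y)=xy$ and $g(x,y)=xy+2$ satisfy (iii) and (iv). The conclusion of Proposition 1 fails for $x_1=1$, $x_2=-1$. So the additive conditions do not imply (i).

4) The rounding of Bernstein coefficients in Lemma is a device of Kantorovich [7]. The use of an operator $T$ with $TK+(1-T)K\subset K$ is in the spirit of the centralizer of Alfsen and Effros [1]. Proposition 4 is related to the study of games with the same best responses [10].

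5) We do not know whether (iii) and (iv) imply $(*)$ under (H) alone. Our proof uses compactness and continuity in both variables.

## References

1. E. M. Alfsen and E. G. Effros, Structure in real Banach spaces I, II, *Ann. of Math.* **96** (1972), 98-173.
2. M. Bachir, Some new minimax theorems for generalized convexity, arXiv:2406.16290 (2024).
3. Cao-Zong Cheng and Bor-Luh Lin, A minimax theorem involving two functions, *Taiwanese J. Math.* **5** (2001), 647-654.
4. Ky Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42-47.
5. F. Forgó and I. Joó, A general nontopological two-function minimax theorem, *Arch. Math.* (Basel) **71** (1998), 376-383.
6. A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, *Amer. J. Math.* **74** (1952), 168-186.
7. L. V. Kantorovich, Some remarks on the approximation of functions by polynomials with integer coefficients (Russian), *Izv. Akad. Nauk SSSR* (1931), 1163-1168.
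8. H. König, Über das von Neumannsche Minimax-Theorem, *Arch. Math.* (Basel) **19** (1968), 482-487.
9. Bor-Luh Lin and Xiu-Chi Quan, A two functions symmetric nonlinear minimax theorem, *Arch. Math.* (Basel) **57** (1991), 75-79.
10. S. Morris and T. Ui, Best response equivalence, *Games Econom. Behav.* **49** (2004), 260-287.
11. S. Simons, Minimax and variational inequalities: are they of fixed point or Hahn-Banach type?, *Game Theory and Mathematical Economics*, North-Holland, Amsterdam, 1981, pp. 379-388.
12. S. Simons, An upward-downward minimax theorem, *Arch. Math.* (Basel) **55** (1990), 275-279.
13. S. Simons, On Terkelsen's minimax theorem, *Bull. Inst. Math. Acad. Sinica* **18** (1990), 35-39.
14. A. Stefanescu, A theorem of the alternative and a two-function minimax theorem, *J. Appl. Math.* **2004**, no. 2, 169-177.
15. Gu-Sheng Tang and Cao-Zong Cheng, Some minimax theorems with strictly monotone transformation, *Appl. Math. J. Chinese Univ. Ser. B* **23** (2008), 69-78.
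16. D. V. Widder, *The Laplace Transform*, Princeton Univ. Press, Princeton, 1941.
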